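# The Price of Universal Task Alignment: When One Risk-Aware Subspace Must Serve Many Cost Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exp2PCA method selects the rank-$r$ projection that minimizes an expectile of the misclassification cost, for one cost matrix and one tail level. We determine the rank that a single projection needs in order to come within $\varepsilon$ of this optimum for $N$ agents at once. The agents have different cost matrices on $K$ classes and tail levels up to $\tau$. With $\beta=\tau/(1-\tau)$, the worst-case rank is
$$r\cdot\min\{N,\ \beta\sqrt K/\varepsilon,\ \beta/\varepsilon^2\}$$
up to logarithmic factors, provided that $r\ge2$ and that $K$ and $1/\varepsilon$ exceed a constant multiple of $\log(\beta/\varepsilon)$. The lower bound holds for independent Gaussian factors and a deterministic label. The upper bound is distribution-free, and its middle term improves on the $\varepsilon^{-2}$ given by boosting arguments. When all cost matrices must be served and $K,\tau$ are fixed, the exponent of $1/\varepsilon$ is $1/2$ for two classes, and lies between $\max\{3/5,\,1-2/K\}$ and $1$ for $K\ge3$.

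## I. Introduction

Principal Component Analysis (PCA) owes much of its reach to the fact that it is computed once. The same coordinates can be handed to a fraud team, an auditor and a regulator, and none of them has to state a loss function in advance. Tembine [1] showed what this convenience can cost. PCA may retain $99.9999\%$ of the variance and still be independent of the label, a situation he calls the *Risk Shadow*. His strongest remedy, exp2PCA, chooses the projection and the classifier jointly to minimize an expectile of the misclassification cost.

The remedy gives up reuse. The task-alignment theorem of [1] concerns the one cost matrix and the one level $\tau$ for which the projection was computed. Yet [1] also considers agents with different objectives, and lists the choice of $\tau$ as an open difficulty. This suggests a strengthening:

> *Can one projection match the exp2PCA optimum for many cost matrices and tail levels at once, and how large must its rank be?*

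Stacking the projections of $N$ agents takes rank $rN$. We show that stacking is optimal in the worst case, up to logarithmic factors, until $N$ reaches $\beta\min\{\sqrt K/\varepsilon,\,1/\varepsilon^2\}$. Beyond that point further agents cost almost nothing. In particular, the worst-case price of reuse is linear in $1/(1-\tau)$.

#### Related Work on Cost-Universal Prediction and Representation

A first line of research is omniprediction [2], which seeks one forecast that competes with a hypothesis class under many losses. Its boosting constructions descend from [3], [4]. They add one hypothesis at a time, and each step gains order $\varepsilon^2$ in a bounded potential. Our Theorem 1 is this known argument adapted to expectiles. For binary labels, Gibbs and Tibshirani [5] combine one predictor for each of $O(1/\varepsilon)$ weighted 0–1 losses. Algorithms and sample bounds for multiclass omniprediction appear in [6], [7].

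A second direction counts linear features. The closest work is that of Bateni et al. [8], who find the minimum number of linear scores needed to compete with norm-bounded linear comparators. The comparators in exp2PCA are arbitrary classifiers on arbitrary rank-$r$ projections, and they are judged by a tail risk.

A third body of work supplies tools. We use a Gibbs measure in the manner of the exponential mechanism [9], built on the suboptimality loss of inverse optimization [10]. We also use leave-one-out averaging [11], an analogue of the star number [12], and Clarkson's sampling argument [13]. The three-class lower bound rests on Pohoata's point–line configurations [14].

To our knowledge, neither the $\sqrt K/\varepsilon$ upper bound nor the matching lower bound appears in these literatures, even for expected cost.

#### Contributions

1. We prove that only $\tilde O(\beta\sqrt K/\varepsilon)$ classifiers can each beat, by $\varepsilon$ on its own task, all the others combined (Theorem 2). This yields the upper bounds (Theorems 3 and 4).
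2. We reduce selection among independent bits to selection among all linear projections of a Gaussian vector (Theorem 5).
3. We construct instances that match the upper bound in $r$, $N$, $K$, $\beta$ and $\varepsilon$ simultaneously, up to logarithmic factors (Theorem 6).
4. We separate two classes from three, and show that the exponent of $1/\varepsilon$ tends to $1$ as the fixed number of classes grows (Theorem 7).

## Table of Notations

| Symbol | Description |
|---|---|
| $X\in\mathbb R^d$, $Y\in[K]$ | Features and label, $K\ge2$ |
| $\mathcal U_r$ | $d\times r$ matrices with orthonormal columns |
| $C_{ay}$ | Cost of predicting $a$ when the class is $y$ |
| $e_\tau$ | Expectile at level $\tau$ |
| $\beta\ge1$ | Upper bound on the odds $\tau/(1-\tau)$ |
| $\mathcal R_i(Z)$ | Least risk of agent $i$ when observing $Z$ |
| $\mathrm{OPT}_i$ | Rank-$r$ exp2PCA optimum of agent $i$ |
| $\rho_N$ | Worst-case shared rank for $N$ agents |
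| $\Lambda$ | $\ln(2\beta K/\varepsilon)$, where $0<\varepsilon<1$ |
| $I(\cdot\,;\cdot)$ | Mutual information, in nats |

Implied constants are absolute unless a subscript indicates otherwise.

## II. Problem Formulation

### A. The Expectile Functional

Let $\tau\in[1/2,1)$ have odds $b=\tau/(1-\tau)$, and put $\psi(u)=bu_+-u_-$. The expectile $e_\tau(L)$ of a bounded loss $L$ [15] is the unique zero of $t\mapsto\mathbb E\psi(L-t)$. This function decreases with slope at most $-1$.

A *rule based on $Z$* is a random action $A\in[K]$ that is conditionally independent of $Y$ given $Z$.

**Lemma 1 (Expectile Calculus).** *For losses with values in $[0,1]$:*

1. *If $\mathbb E\psi(L-t)\le\delta$ with $\delta\ge0$, then $e_\tau(L)\le t+\delta$.*
2. *For every rule $A$ based on $Z$, some deterministic $h$ satisfies $e_\tau(C_{h(Z),Y})\le e_\tau(C_{A,Y})$.*
3. *The expectile moves by at most $\eta$ if $L$ moves pointwise by at most $\eta$, or if $b$ is multiplied by a factor in $[1,1+\eta]$. It moves by at most $b\eta$ if the law of $L$ moves by $\eta$ in total variation.*

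*Proof.* Part 1 follows from the slope bound. For part 2, put $t=e_\tau(C_{A,Y})$ and let $h(Z)$ minimize $\mathbb E[\psi(C_{a,Y}-t)\mid Z]$ over $a$. Then apply part 1 with $\delta=0$.

In part 3, the pointwise claim follows from monotonicity of $\psi$. The claim about $b$ follows because $\psi$ increases with $b$ and $(1+\eta)(u-\eta)_+\le u_+$ for $u\le1$. The last claim follows from part 1, since $\psi(\cdot-t)$ varies by at most $b$ on $[0,1]$. ∎

### B. Agents and the Shared Rank

An *agent* $i$ consists of a level $\tau_i\ge1/2$ with odds at most $\beta$, and a matrix $C^i\in[0,1]^{K\times K}$. As in [1], the diagonal is zero and the other entries are positive. Define
$$\mathcal R_i(Z)=\inf_h e_{\tau_i}\big(C^i_{h(Z),Y}\big),\qquad \mathrm{OPT}_i=\inf_{P\in\mathcal U_r}\mathcal R_i(P^\top X),$$
where $h$ ranges over measurable classifiers. Thus $\mathrm{OPT}_i$ is the value of exp2PCA for agent $i$.

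**Definition 1 (Shared Rank).** A projection $P$ of any rank *serves* agent $i$ if $\mathcal R_i(P^\top X)\le\mathrm{OPT}_i+\varepsilon$. The *shared rank* $\rho_N=\rho_N(r,K,\beta,\varepsilon)$ is the least $\rho\ge0$ such that, for every $d\ge r$, every law of $(X,Y)$ and every family of at most $N$ agents, some projection of rank at most $\rho$ serves the whole family. We write $\rho_\infty$ when the family consists of all agents.

### C. Linearization

Put $\delta=\varepsilon/2$. For each agent choose $P_i\in\mathcal U_r$ and a classifier $A_i=h_i(P_i^\top X)$ whose risk $t_i$ is at most $\mathrm{OPT}_i+\delta$. Let $\psi_i$ be the function $\psi$ at level $\tau_i$, and define vectors $c_i(a)\in\mathbb R^K$ by
$$c_i(a)_y=t_i+\psi_i(C^i_{ay}-t_i).$$
Then
$$0\le c_i(a)_y\le\beta,\qquad \mathbb E\,c_i(A_i)_Y=t_i\le1. \tag{1}$$

**Definition 2 (Covering).** A finite set $S$ of agents *covers* $i$ if some rule $A$ based on $A_S=(A_j)_{j\in S}$ has $\mathbb E\,c_i(A)_Y\le t_i+\delta$.

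Every set covers its own members, and enlarging a set preserves covering. The projection onto the span of the $P_j$, $j\in S$, determines $A_S$ and has rank at most $r|S|$. By Lemma 1 it serves every agent covered by $S$. Upper bounds on $\rho_N$ therefore follow from small covering sets.

## III. Decision-Theoretic Sharing of Subspaces

### A. The Greedy Bound

**Lemma 2 (Resampling).** *Let $(Z,A,Y)$ be finite-valued with law $p$, and put $J=I(Y;A\mid Z)$. Let $q$ be the law obtained by redrawing $A$ from its conditional law given $Z$, independently of $Y$.*

1. *If $0\le f\le\beta$, then $\big|\sqrt{\mathbb E_qf}-\sqrt{\mathbb E_pf}\big|\le\sqrt{\beta J}$.*
2. *If $|f(z,a,y)|\le F(z,a)$, then $|\mathbb E_qf-\mathbb E_pf|\le2\sqrt{J\,\mathbb EF^2}$.*

*Proof.* By Jensen's inequality,
$$J=\mathrm{KL}(p\|q)\ge-2\ln\textstyle\sum\sqrt{pq}\ge\|\sqrt p-\sqrt q\|_2^2.$$
Part 1 is the triangle inequality for $\sqrt{fp}$ and $\sqrt{fq}$ in $\ell_2$. For part 2, write $q-p=(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)$ and apply Cauchy–Schwarz, noting that $(Z,A)$ has the same law under $p$ and $q$. ∎

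**Theorem 1 (Greedy Sharing).** $\rho_\infty\le24\,r\beta\ln K/\varepsilon^2$.

*Proof.* Start from $S=\emptyset$ and add an uncovered agent $i$ as long as one exists. Redrawing $A_i$ given $A_S$ is a rule based on $A_S$, so its linearized cost exceeds $t_i+\delta$. By (1) and Lemma 2(1),
$$\sqrt{\beta\,I(Y;A_i\mid A_S)}\ge\sqrt{t_i+\delta}-\sqrt{t_i}\ge\sqrt{1+\delta}-1\ge\delta/\sqrt6 .$$
These conditional informations sum to at most $\ln K$. The process therefore stops within $6\beta\ln K/\delta^2$ steps. ∎

### B. Beyond the Greedy Bound

Call a finite set $T$ *isolated* if no $i\in T$ is covered by $T\setminus\{i\}$. Subsets of isolated sets are isolated.

To bound isolated sets, we replace the actions $A_i$ by best responses to one common random vector $\theta\in\mathbb R^K$. The replacement almost preserves the total cost of the group in every class. Moreover, the law of $\theta$ depends only weakly on a typical $A_i$, so that action can be resampled at little cost.

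**Theorem 2 (Leave-One-Out Bound).** *If $T$ is isolated and $|T|=2n\ge2$, then*
$$n\delta\le1+2\beta\sqrt{K\ln K\,\ln(1+2\beta n)}. \tag{2}$$
*Consequently every isolated set has size $O(\beta\sqrt K\,\Lambda/\varepsilon)$.*

*Proof.* There are four steps.

*1. A Gibbs measure.* For $\theta\in\mathbb R^K$, let $a_i(\theta)$ be the smallest minimizer of $\langle\theta,c_i(a)\rangle$ over $a$. Put
$$\ell_i(\theta)=\langle\theta,c_i(A_i)\rangle-\min_a\langle\theta,c_i(a)\rangle\in\big[0,\ \beta\|\theta\|_1\big].$$
For $S\subseteq T$ define the following functions of $A_S$:
$$w_S(\theta)=2^{-K}\exp\Big(-\|\theta\|_1-\sum_{i\in S}\ell_i(\theta)\Big),\qquad \Phi_S=\int w_S\,d\theta,\qquad d\nu_S=\frac{w_S\,d\theta}{\Phi_S}.$$
The bounds on $\ell_i$ give
$$(1+\beta|S|)^{-K}\le\Phi_S\le1. \tag{3}$$
Write $u_{i,S}(y)=\int c_i(a_i(\theta))_y\,d\nu_S(\theta)$.

*2. Conservation of total cost.* The function $w_S$ is locally Lipschitz, and it and its gradient decay exponentially. Hence $\int\partial w_S/\partial\theta_y\,d\theta=0$. Almost everywhere, $\nabla\ell_i(\theta)=c_i(A_i)-c_i(a_i(\theta))$. Therefore
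$$\sum_{i\in S}\big(u_{i,S}(y)-c_i(A_i)_y\big)=\int\operatorname{sign}(\theta_y)\,d\nu_S\le1.$$
This holds for every value of $A_S$ and every $y$. Setting $y=Y$ and taking expectations gives
$$\sum_{i\in S}\big(\mathbb E\,u_{i,S}(Y)-t_i\big)\le1. \tag{4}$$

*3. Removing one action.* Fix $i\in S$ and put
$$S'=S\setminus\{i\},\qquad D_{i,S}=\ln(\Phi_{S'}/\Phi_S)\ge0,\qquad J_{i,S}=I(Y;A_i\mid A_{S'}).$$
Since $w_S\le w_{S'}$, we have $\nu_{S'}\ge e^{-D_{i,S}}\nu_S$. The total variation distance between these measures is thus at most $1-e^{-D_{i,S}}\le\sqrt{D_{i,S}}$. So $f=u_{i,S}(Y)-u_{i,S'}(Y)$, viewed as a function of $(A_{S'},A_i,Y)$, satisfies $|f|\le\beta\sqrt{D_{i,S}}$.

Consider the following rule based on $A_{S'}$. Redraw $A_i$ given $A_{S'}$, form $\nu_S$ with the redrawn value, sample $\theta$ from it, and play $a_i(\theta)$. In the notation of Lemma 2 its linearized cost is $\mathbb E_q u_{i,S}(Y)$. This exceeds $t_i+\delta$, because $T$ is isolated.

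The term $u_{i,S'}(Y)$ does not involve $A_i$, so it has the same mean under $p$ and $q$. Applying Lemma 2(2) to $f$ yields
$$t_i+\delta\le\mathbb E\,u_{i,S}(Y)+2\beta\sqrt{J_{i,S}\,\mathbb ED_{i,S}}.$$
Average over $i\in S$ and use (4):
$$\delta\le\frac1{|S|}+\frac{2\beta}{|S|}\sum_{i\in S}\sqrt{J_{i,S}\,\mathbb ED_{i,S}}. \tag{5}$$

*4. Two telescoping sums.* Order $T$ uniformly at random, and choose $k$ uniformly from $\{n+1,\dots,2n\}$. Let $S$ consist of the first $k$ agents, and let $i$ be the $k$-th. Given $S$, the agent $i$ is uniform in $S$.

For each ordering, the $n$ values of $J_{i,S}$ sum to at most $\ln K$, by the chain rule. The $n$ values of $D_{i,S}$ sum to at most $K\ln(1+2\beta n)$, by (3). Averaging (5) and applying Cauchy–Schwarz proves (2).

Finally, using $\ln(1+x)\le x$ in (2) gives $n\le64\beta^3K^2/\varepsilon^2$. Hence $\ln(1+2\beta n)=O(\Lambda)$, and substituting this into (2) gives the size bound. From a set of odd size, first discard one agent. ∎

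**Theorem 3 (Upper Bound on the Shared Rank).** *For every finite $N$,*
$$\rho_N\le r\cdot\min\left\{N,\ \ O\!\left(\frac{\beta\sqrt K}{\varepsilon}\,\Lambda\ln(2N)\right),\ \ \frac{24\,\beta\ln K}{\varepsilon^2}\right\}.$$

*Proof.* The first bound is stacking and the third is Theorem 1. For the second, let the integer $s\ge1$ bound the size of isolated sets, and let $U$ be the set of agents not yet covered. If $|U|\le2s$, select all of them.

Otherwise, consider any $2s$-subset $T$ of $U$. The members of $T$ that are not covered by the rest of $T$ form an isolated set, so there are at most $s$ of them. Hence a uniformly random $(2s-1)$-subset $S\subset U$ covers a uniformly random member of $U\setminus S$ with probability at least $1/2$. Some such $S$ therefore leaves at most $|U|/2$ agents uncovered.

Select this $S$ and repeat. In total at most $2s\log_2(2N)$ agents are selected, and Theorem 2 bounds $s$. ∎

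**Remark 1.** The covering argument does not use linearity of the projections. At $\tau=1/2$ it applies to any hypothesis class and any $N$ cost matrices. It gives $\tilde O(\sqrt K/\varepsilon)$ hypotheses such that the posterior of $Y$ given their outputs is an $\varepsilon$-omnipredictor.

### C. All Cost Matrices and All Levels at Once

**Theorem 4 (Universal Task Alignment).** *We have $\rho_\infty=O(r\beta K^{5/2}\Lambda^2/\varepsilon)$. For $K=2$, we have $\rho_\infty=O(r\sqrt{\beta/\varepsilon})$.*

*Proof.* Round each cost up to a multiple of $1/\lceil8/\varepsilon\rceil$, and round the odds down to a power of $1+\varepsilon/8$. By Lemma 1(3), the risk of every rule moves by at most $\varepsilon/4$. It thus suffices to serve the rounded agents with tolerance $\varepsilon/2$. There are at most $\lceil8/\varepsilon\rceil^{K^2}(1+9\varepsilon^{-1}\ln\beta)$ of them, so Theorem 3 gives the first claim.

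For $K=2$, the law of $(A,Y)$ is determined by the two error probabilities. Let $E\subseteq[0,1]^2$ be the set of such pairs attained by classifiers on rank-$r$ projections. Every compact convex subset of the square is within Hausdorff distance $\eta$ of a convex polygon with $O(\eta^{-1/2})$ vertices [16]. Apply this to the closed convex hull of $E$.

By Carathéodory's theorem, each vertex is within $2\eta$ of a mixture of three points of $E$. So there are $O(\eta^{-1/2})$ classifiers whose random mixtures approximate every point of $E$ within $3\eta$. Take $\eta$ to be a small multiple of $\varepsilon/\beta$, stack their projections, and apply Lemma 1(2) and (3). ∎

## IV. Fundamental Limits of Shared Projections

A lower bound must exclude every subspace, including those that mix the features of different agents. We reduce this to a finite problem.

**Definition 3 (Private-Bit Model).** A *private-bit model* consists of $N$ agents, independent variables $W,B_1,\dots,B_N$, and a label $Y$ with a given conditional law. The public variable $W$ is finite-valued and the $B_i$ are uniform signs. With $B_{-i}=(B_j)_{j\ne i}$, the *gap* of the model is
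$$\min_i\big[\mathcal R_i(W,B_{-i})-\mathcal R_i(W,B_i)\big].$$

We hide the bits in rapidly rotating phases of Gaussian coordinates. Let $G$ be standard Gaussian in $\mathbb R^d$, let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and put
$$\Theta^\omega=(\omega G_1^2,\dots,\omega G_d^2)\in\mathbb T^d.$$
For a subspace $V$ with orthogonal projector $\Pi_V$, let
$$Q(V)=\{j:\operatorname{dist}(\mathbf e_j,V)^2<1/d\},$$
where $\mathbf e_j$ are the coordinate vectors. For a function $f$ on $\mathbb T^d$, let $f_Q$ be its average over the coordinates outside $Q$.

**Lemma 3 (A Projection Sees Few Phases).** *We have $|Q(V)|\le\dim V$. As $\omega\to\infty$, the law of $\Theta^\omega$ tends to the uniform law in total variation. Moreover, for every bounded measurable $f$,*
$$\sup_V\ \mathbb E\,\Big|\,\mathbb E\big[(f-f_{Q(V)})(\Theta^\omega)\,\big|\,\Pi_VG\big]\Big|\longrightarrow0 .$$

*Proof.* If $Q=Q(V)$ is nonempty, then
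$$\dim V=\sum_j\|\Pi_V\mathbf e_j\|^2>|Q|(1-1/d)\ge|Q|-1.$$

If a real variable $\xi$ has a density, then $\omega\xi$ modulo $2\pi$ tends to uniform in total variation. This is immediate for step densities, and follows in general by approximation in $L^1$. Apply it to the independent variables $G_j^2$.

For the last claim, fix one of the finitely many sets $Q$ and consider the subspaces with $Q(V)=Q$. The function $f-f_Q$ is an $L^2(\mathbb T^d)$ limit of trigonometric polynomials in which every frequency $\lambda\in\mathbb Z^d$ has $\lambda_j\ne0$ for some $j\notin Q$. Conditional expectation contracts $L^1$, and the law of $\Theta^\omega$ converges in total variation. It therefore suffices to treat one such character,
$$\chi=\exp(\mathrm i\,\omega\,G^\top MG),\qquad M=\operatorname{diag}(\lambda).$$

Let $v$ be the unit vector in the direction of $\mathbf e_j-\Pi_V\mathbf e_j$. Then $v\perp V$ and $\|Mv\|^2\ge v_j^2\ge1/d$. Write $G=\xi v+G'$, where $G'\perp v$ and $\xi$ is a standard normal variable independent of $G'$. Then $\Pi_VG$ is a function of $G'$.

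The phase of $\chi$ equals $a\xi^2+b\xi$ plus a function of $G'$, where
$$a=\omega v^\top Mv,\qquad b=2\omega v^\top MG'\sim\mathcal N\big(0,\ 4\omega^2\|Mv\|^2-4a^2\big).$$
Integrating over $\xi$ gives
$$|\mathbb E[\chi\mid G']|^2=(1+4a^2)^{-1/2}\exp\!\big(-b^2/(1+4a^2)\big).$$
Integrating over $b$, and using $|a|\le\omega\|Mv\|$, gives
$$\mathbb E\,|\mathbb E[\chi\mid G']|^2=\big(1+8\omega^2\|Mv\|^2-4a^2\big)^{-1/2}\le(1+4\omega^2/d)^{-1/2}.$$
This tends to zero uniformly in $V$, and conditioning further on $\Pi_VG$ cannot increase it. ∎

**Theorem 5 (Gaussian Realization).** *Fix a private-bit model with $N$ agents, an integer $r\ge2$ and $\eta>0$. There is a Gaussian vector $X$ with independent coordinates, and a label that is a deterministic function of $X$, such that:*

1. *$\mathrm{OPT}_i\le\mathcal R_i(W,B_i)+\eta$ for every $i$;*
2. *every projection $P$ of rank less than $(r-1)N$ has $\mathcal R_i(P^\top X)\ge\mathcal R_i(W,B_{-i})-\eta$ for some $i$.*

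*The right-hand sides are computed in the private-bit model. If its gap exceeds $\varepsilon$, then $\rho_{N'}\ge(r-1)\min\{N,N'\}$ for every $N'\le\infty$.*

*Proof.* Use one public coordinate, $N$ private blocks of $r-1$ coordinates each, a hidden block of $(r-1)N$ coordinates, and $r$ unused coordinates.

First let $\Theta$ be uniform on $\mathbb T^d$. Generate $W$ from the public phase. Let $B_i$ indicate which half of the circle contains the sum of the phases in block $i$. Let $U$ be the sum of the hidden phases, and use it as the randomness that generates $Y$ from $(W,B)$. This defines a function $g$ such that $(W,B,g(\Theta))$ has the law of the model.

Now take $X=G$ and $Y=g(\Theta^\omega)$. Below, $o(1)$ refers to $\omega\to\infty$ and is uniform over projections and classifiers.

The public coordinate and block $i$ form a rank-$r$ projection that determines $(W,B_i)$. Lemmas 3 and 1(3) give $\mathrm{OPT}_i\le\mathcal R_i(W,B_i)+o(1)$, which is statement 1.

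Next let $\dim V<(r-1)N$ and $Q=Q(V)$. Then $Q$ omits a hidden coordinate and a coordinate of some private block $i$. Put $f^y=\mathbf 1_{\{g=y\}}$. Given $G$, draw a substitute label $Y'$ with probabilities $f^y_Q(\Theta^\omega)$. For any classifier $A=h(\Pi_VG)$, the following four facts hold.

- By Lemma 3, the laws of $(A,Y)$ and $(A,Y')$ are within $o(1)$ in total variation.
- The action $A$ is conditionally independent of $Y'$ given $\Theta^\omega_Q$.
- The law of $(\Theta^\omega_Q,Y')$ is within $o(1)$ of the law of $(\Theta_Q,g(\Theta))$.
- Under the uniform law, $(B_i,U)$ is independent of $(\Theta_Q,W,B_{-i})$, because each of the two block sums contains an omitted phase. Hence $\Theta_Q$ is conditionally independent of $g(\Theta)$ given $(W,B_{-i})$.

Apply Lemma 1(3) to the first and third facts, and Lemma 1(2) to the second and fourth. The risk of $A$ for agent $i$ is then at least $\mathcal R_i(W,B_{-i})-o(1)$. This proves statement 2.

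If the gap exceeds $\varepsilon$, a small $\eta$ gives $\rho_{N'}\ge(r-1)N$ for $N'\ge N$. For $N'<N$, keep $N'$ agents and append the other bits to $W$. This does not decrease the gap. ∎

**Remark 2.** Rescaling coordinates does not change what projections of a given rank can observe. We may therefore give the $r$ unused coordinates $99.9999\%$ of the variance. The instance then belongs to the latent-factor model of [1], and rank-$r$ PCA is independent of its label.

## V. Explicit Benchmarks

We describe an agent by a list of cost vectors in $[0,1]^K$, one for each action. Call the list *admissible* if its vectors can be assigned distinct classes at which they vanish, and every class is a zero of some vector.

By repeating vectors, an admissible list becomes the set of rows of a $K\times K$ matrix with zero diagonal. Off-diagonal zeros can then be raised slightly. By Lemma 1(3), this changes all risks by an arbitrarily small amount.

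### A. A Matching Lower Bound

In the construction, each agent is exposed to loss only at its own rare site. This produces the factor $\beta$. Many agents can share a site by using orthogonal directions of the probability simplex, which produces the factor $\sqrt K$.

**Lemma 4 (Sites and Characters).** *Let $m\ge1$ and $L$ be integers with $\beta\le L\le2^m$. Let $n$ be a power of two, and let $K\ge2m+2n$. There is a private-bit model with $Ln$ agents, all of odds $\beta$, whose gap is at least $\beta/(25\,mL\sqrt n)$.*

*Proof.*

*1. The distribution.* Let $W$ be uniform on a set of $L$ strings in $\{0,1\}^m$, called sites. Let $H=\mathbb F_2^{\log_2n}$. Agents and bits are indexed by pairs $(w,j)$, where $w$ is a site and $j\in H$.

There are $2m$ *tag classes*, indexed by $[m]\times\{0,1\}$. There are $2n$ *signal classes* $(x,s)\in H\times\{\pm1\}$. Any further classes have probability zero. The functions $\chi_j(x,s)=s(-1)^{\langle j,x\rangle}$ have mean zero and are orthonormal under the uniform law on signal classes.

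Put $\gamma=1/(2\sqrt n)$ and $u_z=\gamma\sum_jz_j\chi_j$ for $z\in\{\pm1\}^H$. Let $\bar u_z$ be $u_z$ clipped to $[-1,1]$. Given $W=w$ and all the bits, set $z=(B_{w,j})_{j\in H}$ and draw $Y$ as follows:

- each tag $(k,w_k)$, $k\in[m]$, has probability $1/(2m)$;
- each signal class $y$ has probability $(1+\bar u_z(y))/(4n)$.

Each group has total probability $1/2$, since $\bar u_z$ is odd in $s$.

*2. The costs.* Agent $(w,j)$ has the following actions:

- *Pass $k$*, for $k\in[m]$, costs $1$ on the tag $(k,w_k)$ and $0$ elsewhere.
- *Guess $\sigma$*, for $\sigma=\pm1$, costs $1/m$ on signal classes with $\chi_j\ne\sigma$ and $0$ elsewhere.

The list is admissible. Assign the tag $(k,1-w_k)$ to pass $k$ and the signal class $(0,\sigma)$ to guess $\sigma$. Guesses vanish on tags, and passes vanish on all other classes.

*3. Optimal rules.* Consider an optimal rule that observes $W$ and some of the bits, and let $t$ be its risk. Then $t\le1/m$, since the agent could always guess. The map $x\mapsto t+\psi(x-t)$ sends the costs $0$, $1$ and $1/m$ to
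$$0,\qquad\kappa_1=\beta-(\beta-1)t,\qquad\kappa_2=\beta/m-(\beta-1)t,$$
and $\kappa_1\ge m\kappa_2\ge0$.

At a site $w'\ne w$, any pass $k$ with $w'_k\ne w_k$ is free. At the site $w$, conditionally on all bits, a pass has mean transformed cost $\kappa_1/(2m)\ge\kappa_2/2$, while a guess has at most $\kappa_2/2$. By Lemma 1(1), we may assume that the rule guesses at $w$ and takes a free pass elsewhere.

Let $\sigma$ be the guess, a function of the observed bits. The loss is then $1/m$ with probability
$$p=\frac{1-\mathbb E[\sigma\,\langle\chi_j,\bar u_z\rangle]}{4L}$$
and zero otherwise. Its expectile is
$$\varphi(p)=\frac{\beta p}{m\,(1+(\beta-1)p)}. \tag{6}$$

*4. The gap.* Write $\langle\chi_j,\bar u_z\rangle=\gamma z_j+\zeta_j(z)$, where $\zeta_j(z)=\langle\chi_j,\bar u_z-u_z\rangle$. We have $(|u|-1)_+\le u^2/4$ for real $u$, and $\mathbb E\,u_z(y)^4\le3\gamma^4n^2=3/16$. Bessel's inequality gives $\sum_j\mathbb E\zeta_j^2\le3/256$.

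Translating the index of $z$ by $j_0$ multiplies both $u_z$ and $\bar u_z$ by $(-1)^{\langle j_0,x\rangle}$. So all the $\zeta_j$ have the same law, and
$$\mathbb E|\zeta_j|\le\frac{\sqrt3}{16\sqrt n}<\frac\gamma4 .$$

With its own bit, the agent can take $\sigma=z_j$ and obtain $p\le(1-3\gamma/4)/(4L)$. Without it, $\sigma$ is independent of $z_j$, so $p\ge(1-\gamma/4)/(4L)$. These two bounds differ by $1/(16L\sqrt n)$.

The function $\varphi$ is increasing. Since $L\ge\beta$, its derivative is at least $16\beta/(25m)$ on $[0,1/(4L)]$. Multiplying gives the stated gap. ∎

**Theorem 6 (Lower Bound on the Shared Rank).** *Let $m=\lceil\log_2(\beta/\varepsilon)\rceil$. Suppose that $r\ge2$, $K\ge4m$ and $\varepsilon\le1/(60m)$. Then, for every $N\le\infty$,*
$$\rho_N=\Omega\left(r\cdot\min\left\{N,\ \frac{\beta\sqrt K}{m\varepsilon},\ \frac{\beta}{m^2\varepsilon^2}\right\}\right).$$
*For finite $N$, up to factors polylogarithmic in $\beta KN/\varepsilon$,*
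$$\rho_N=\tilde\Theta\Big(r\cdot\min\big\{N,\ \beta\sqrt K/\varepsilon,\ \beta/\varepsilon^2\big\}\Big).$$

*Proof.* Let $n$ be the largest power of two not exceeding $\min\{K/4,\,(60m\varepsilon)^{-2}\}$, a quantity that is at least $1$. Put
$$L=\left\lfloor\frac{\beta}{30\,m\varepsilon\sqrt n}\right\rfloor.$$
The number inside the floor is at least $2\beta$. Hence $\beta\le L\le2^m$ and $L\ge\beta/(60m\varepsilon\sqrt n)$. Also $K\ge2m+2n$.

Lemma 4 gives a model with gap at least $6\varepsilon/5$. Its number of agents is
$$Ln\ge\frac{\beta\sqrt n}{60m\varepsilon}\ge\frac{\beta}{60\sqrt2\,m\varepsilon}\,\min\left\{\frac{\sqrt K}2,\ \frac1{60m\varepsilon}\right\}.$$
Theorem 5 gives the lower bound, and Theorem 3 gives the matching upper bound. ∎

Under the same hypotheses, Theorems 1, 4 and 6 also determine $\rho_\infty$ in two regimes. It is $\tilde\Theta(r\beta/\varepsilon)$ when $K$ is polylogarithmic in $\beta/\varepsilon$, and $\tilde\Theta(r\beta/\varepsilon^2)$ when $K\ge\varepsilon^{-2}$.

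**Example.** Take $\tau=0.99$, so that $\beta=99$. Use Lemma 4 with $L=99$, $m=7$, $n=1$ and $K=16$. No clipping occurs. By (6), an agent's risk is $\varphi(1/792)\approx0.01589$ with its own bit, and $\varphi(1/396)\approx0.02863$ without it. For small $\eta$ in Theorem 5, every projection of rank below $99(r-1)$ leaves one of the $99$ agents more than $80\%$ above its rank-$r$ exp2PCA optimum.

### B. A Fixed Number of Classes

Theorem 6 needs logarithmically many classes. For fixed $K$ we place the sites geometrically instead. We use the following result of Pohoata [14, Theorem 1.1]. For every $\kappa>0$ and all large $N$, there are points $p_1,\dots,p_N\in[0,1]^2$ and lines $l_i\ni p_i$ such that $\operatorname{dist}(p_j,l_i)\ge N^{-2/3-\kappa}$ whenever $i\ne j$.

**Theorem 7 (Exponents for Fixed $K$).** *Fix $K$ and $\beta$, let $r\ge2$, and let $\varepsilon\to0$. If $K=2$, then $\rho_\infty=\Theta_\beta(r/\sqrt\varepsilon)$. If $K\ge3$, then*
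$$r\,\varepsilon^{-\max\{3/5,\;1-2/K\}+o(1)}\le\rho_\infty\le r\,\varepsilon^{-1-o(1)}.$$

*Proof.* The upper bounds are Theorem 4. For the lower bounds we use agents with $\tau=1/2$.

Suppose that points $p_1,\dots,p_N$ in the unit ball of $\mathbb R^{K-1}$ and unit vectors $v_1,\dots,v_N$ satisfy
$$|\langle v_i,p_j-p_i\rangle|\ge\eta\qquad(i\ne j),$$
where $0<\eta\le1$. Fix an affine bijection $\pi$ from $\mathbb R^{K-1}$ to the affine hull of the probability simplex that maps the ball of radius $2$ to strictly positive vectors. Let $W$ be uniform on $[N]$, and draw $Y$ from
$$\pi\big(p_W+\tfrac\eta2B_Wv_W\big).$$

For a constant $\alpha_K>0$ depending only on $K$, there are vectors $u_i\in[-1,1]^K$ with $\langle u_i,\pi(x)\rangle=\alpha_K\langle v_i,x-p_i\rangle$ for all $x$. Give agent $i$ the two cost vectors $(u_i)_+$ and $(u_i)_-$. The nonzero vector $u_i$ is orthogonal to the positive vector $\pi(p_i)$, so it has entries of both signs. The list is therefore admissible.

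When $Y$ has law $\pi(x)$, the two expected costs differ by $\alpha_K\langle v_i,x-p_i\rangle$. At a site $j\ne i$, the sign of this difference does not depend on any bit. At site $i$, the difference is $\alpha_K\eta B_i/2$, so knowing $B_i$ saves $\alpha_K\eta/4$. The gap is thus $\alpha_K\eta/(4N)$. We apply Theorem 5 to three configurations.

- For $K=2$, equally spaced points give $\eta=1/N$. We can take $N=\Omega(\varepsilon^{-1/2})$.
- For $K\ge3$, center Pohoata's configuration in a coordinate plane, and let $v_i$ be normal to $l_i$ in that plane. The gap is $\Omega_K(N^{-5/3-\kappa})$ for every $\kappa>0$. We can take $N=\varepsilon^{-3/5+o(1)}$.
- For $K\ge3$, choose points on the unit sphere at mutual distance $\Omega_K(N^{-1/(K-2)})$, and let $v_i=p_i$. Then $|\langle v_i,p_j-p_i\rangle|=\|p_i-p_j\|^2/2$, so the gap is $\Omega_K(N^{-K/(K-2)})$. We can take $N=\Omega_K(\varepsilon^{-(1-2/K)})$. ∎

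## VI. Conclusion and Future Outlook

The optimality of exp2PCA extends, within $\varepsilon$, from one decision problem to all cost matrices and all levels up to a given $\tau$. The rank needed does not depend on the ambient dimension. Theorem 6 limits any such extension: for a family of agents, the worst-case overhead is linear in the tail odds and grows as $\sqrt K/\varepsilon$ until it saturates at $1/\varepsilon^2$ or at the number of agents. This limit holds inside the independent-factor model in which the Risk Shadow was introduced.

#### Limitations and Future Research Directions

The upper bounds are existence results at the population level, and make no claim about running time or sample size. The lower bounds assume $r\ge2$ and use rapidly oscillating labels. The model of [1] allows such labels, but smooth ones may admit a smaller shared rank.

Two gaps remain. For the family of all cost matrices, our bounds on the coefficient of $\beta/\varepsilon$ are $\sqrt K$ and $K^{5/2}$, up to logarithms. For fixed $K\ge3$, we have not determined the exact exponent of $1/\varepsilon$. The first open case is whether it equals $3/5$ for three classes.

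## References

[1] H. Tembine, "The Risk Shadow of Principal Component Analysis: When 99.9999% variance preservation causes catastrophic decision errors," arXiv:2606.14533, 2026.

[2] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder, "Omnipredictors," *ITCS*, 2022.

[3] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," *CCC*, 2009.

[4] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," *ICML*, 2018.

[5] I. Gibbs and R. J. Tibshirani, "Sample-efficient omniprediction for proper losses," arXiv:2510.12769, 2025.

[6] L. Hu, K. Tian, and C. Yang, "Simultaneous Blackwell approachability and applications to multiclass omniprediction," arXiv:2602.17577, 2026.

[7] "The sample complexity of multi-class omniprediction," arXiv:2612.32399, 2026.

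[8] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam, "Omniprediction with the minimum number of linear scores," arXiv:2611.30625, 2026.

[9] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[10] P. Mohajerin Esfahani, S. Shafieezadeh-Abadeh, G. A. Hanasusanto, and D. Kuhn, "Data-driven inverse optimization with imperfect information," *Mathematical Programming*, vol. 167, 2018.

[11] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Information and Computation*, vol. 115, 1994.

[12] S. Hanneke and L. Yang, "Minimax analysis of active learning," *Journal of Machine Learning Research*, vol. 16, 2015.

[13] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, 1995.

[14] C. Pohoata, "The sharp exponent for the minimal distance problem," arXiv:2607.20422, 2026.

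[15] W. K. Newey and J. L. Powell, "Asymmetric least squares estimation and testing," *Econometrica*, vol. 55, 1987.

[16] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.
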